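\documentclass[10pt, conference]{IEEEtran}
\usepackage{amsmath, amsfonts, amssymb, url}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\begin{document}

\title{On the One-Nat Cost of Single-User Decoding in Many-Access Channels with Large Output Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When many users share the OR multi-access channel with Bernoulli inputs, decoding them separately loses $31\%$ of the sum capacity. We ask how small this loss can be made by choosing the channel, given that it has $Q$ output symbols. Without time-sharing, we prove that the best symmetric sum rate is $\ln Q-1+o(1)$ nats per channel use as $Q\to\infty$. This holds over all symmetric channels with $N\gg\ln Q$ users, and over all channels with $N\gg Q\ln Q$ users. It is attained by the $Q$-ary form of the OR channel, which outputs the largest input. The converse is a sharp information inequality: the mutual informations between independent inputs and an output add up to at most the output entropy minus $1-o(1)$ nats, whenever a typical output value has vanishing probability and barely changes the law of any single input. We apply it to many-access channels with i.i.d.\ codebooks, single-user decoders and a per-user error criterion.
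\end{abstract}

\section{Introduction}
\label{sec:intro}

A receiver that serves a very large population, as in the many-access model of \cite{chen}, would prefer to decode each user separately and treat the others as noise. Zhang and Huang \cite{zhang} studied this for the OR multi-access channel (MAC), whose sum capacity is one bit. They showed that Bloom filter inputs achieve the classical sum rate of $\ln 2$ bits \cite{hui} without joint decoding, and they contrasted this modest loss with the unbounded loss of the Gaussian MAC. Their comparison raises the question of which part of the loss is due to the particular channel, and which part no channel can avoid.

We answer this question for large output alphabets. Suppose that the receiver observes $b$ bits per channel use. Spending them on $b$ parallel OR MACs with Bernoulli inputs loses about $0.31b$ bits when the users are many. Spending them on the maximum of $b$-bit inputs loses less than $\log_2e\approx1.44$ bits, that is, one nat, for every $b$. Our main result is that the constant cannot be improved. With many users of equal rate and no time-sharing, every channel loses at least $1-o(1)$ nats as $b\to\infty$. The input alphabets and the transition law are arbitrary, and they may depend on the number of users.

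The closest earlier works that we know are \cite{laarhoven} and \cite{he}. Laarhoven \cite{laarhoven} computed the many-user rates of separate decoding for a list of specific binary-output channels. He, Sandomirskiy and Tamuz \cite{he} studied independent signals about a common state, which is the same mathematical object, and showed that dividing information among such signals wastes some of it. Here we find the exact limit of the smallest possible waste for many weak signals and many states.

Section \ref{sec:model} sets up the model and analyzes the maximum channel. Section \ref{sec:tools} proves four properties of product distributions. Section \ref{sec:main} combines them into the converse, and Section \ref{sec:many} turns to the many-access regime.

\section{Preliminary of Single-User Decoding}
\label{sec:model}

All alphabets are finite, of unrestricted size, and information is measured in nats. An $N$-user MAC has independent inputs $X_n\sim P_n$, $n=1,\ldots,N$, and an output $Y$ drawn from an arbitrary law given $\underline X=(X_1,\ldots,X_N)$. As in \cite{zhang}, the rate of user $n$ without joint decoding is $I(X_n;Y)$. We call
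\begin{equation}
\Gamma=H(Y)-\sum_{n=1}^N I(X_n;Y)
\end{equation}
the \emph{loss}. Independence of the inputs gives
\begin{equation}
\label{eqn:tc}
\Gamma=H(Y|\underline X)+\sum_y p_y\,D\Big(P_{\underline X|y}\,\Big\|\prod_n P_{X_n|y}\Big)\geq0,
\end{equation}
where $p_y=\Pr[Y=y]$. Symbols of probability zero are discarded throughout. For a deterministic channel, $H(Y)$ is the sum rate of joint decoding with the same inputs.

A channel is \emph{symmetric} if its output law is invariant under permutations of the inputs.

\begin{defn}
$C(N,Q)$ is the supremum of $N\min_n I(X_n;Y)$ over all $N$-user MACs with at most $Q$ output symbols and all independent inputs. $C_s(N,Q)$ is the same supremum over symmetric channels with i.i.d.\ inputs.
\end{defn}

Clearly $C_s(N,Q)\leq C(N,Q)\leq\ln Q$. Time-sharing is excluded, since users who can take turns reach $\ln Q$ trivially.

The \emph{MAX MAC} has inputs in $\{0,\ldots,Q-1\}$ and output
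\begin{equation}
Y=\max\{X_1,\ldots,X_N\}.
\end{equation}
For $Q=2$ it is the OR MAC. Keeping only an extreme value is also the idea behind min-hashing \cite{broder}.

\begin{prop}
\label{prop:max}
For $N\geq2$ and any i.i.d.\ inputs, the MAX MAC has $\Gamma\leq(N-1)\ln\frac{N}{N-1}<1$. Consequently $C_s(N,Q)>\ln Q-1$.
\end{prop}
{\it Proof:} The divergence in (\ref{eqn:tc}) can only grow if the product of the marginals is replaced by another product law. Fix $y$, and put $s=\Pr[X_1=y|X_1\leq y]$ and $\mu=1-(1-s)^N$. If $s=1$, the divergence is zero. Otherwise, compare with i.i.d.\ inputs that equal $y$ with probability $s'=s+(1-s)/N$, and otherwise follow the law of $X_1$ given $X_1<y$. At a point with maximum $y$ attained by $k\geq1$ inputs, the density of $P_{\underline X|y}$ relative to this law is
\begin{equation*}
\frac1\mu\Big(\frac{s}{s'}\Big)^k\Big(\frac{N}{N-1}\Big)^{N-k}\leq\frac{s}{\mu s'}\Big(\frac{N}{N-1}\Big)^{N-1}.
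\end{equation*}
The inequality $s\leq\mu s'$ is equivalent to $(1-s)^{N-1}(1+(N-1)s)\leq1$, which follows from $1+x\leq e^x$. This bounds $\Gamma$. Finally, the inputs
\begin{equation}
\label{eqn:inputs}
\Pr[X_n\leq j]=\big((j+1)/Q\big)^{1/N}
\end{equation}
make $Y$ uniform. $\Box$

\section{Preliminary of Product Distributions}
\label{sec:tools}

Let $r$ be a probability density relative to a law $P$, and let $\xi=\ln r(X)$ with $X\sim rP$. With norms and inner products taken in $L^2(P)$, define
\begin{equation*}
h(r)=\|\sqrt r-1\|^2,\qquad\kappa(r)=\min_{a\in\mathbb R}\E\min\{1,(\xi-a)^2\}.
\end{equation*}
Note that $\kappa(r)<1$, as $a$ may be chosen to be a value of $\xi$.

We use Esseen's form of the Kolmogorov--Rogozin inequality \cite{esseen}. There is an absolute constant $c_0$ such that, for independent $\xi_n$ with independent copies $\xi_n'$ and any interval $\mathcal J$ of length one,
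\begin{equation}
\label{eqn:esseen}
\Pr\Big[\sum_n\xi_n\in\mathcal J\Big]\leq c_0\Big(\sum_n\E\min\{1,(\xi_n-\xi_n')^2\}\Big)^{-1/2}.
\end{equation}
When $\xi_n$ comes from a density $r_n$, the $n$-th term on the right is at least $\kappa(r_n)$.

The first lemma says that a density with small $\kappa$ is nearly constant on a set and nearly zero elsewhere.

\begin{lem}
\label{lem:flat}
({\bf Flatness property}) For each density $r$ there is a set $A$ with $P(A)=1-v>0$ such that $u=\one_A/P(A)$ satisfies
\begin{gather*}
\langle\sqrt r,\sqrt u\rangle\geq1-\kappa(r),\\
v\leq38h(r),\qquad h(r)\leq4\kappa(r)+4v.
\end{gather*}
\end{lem}
{\it Proof:} Write $\kappa=\kappa(r)$ and $h=h(r)$. Let $a$ attain $\kappa$, and let $A=\{|\ln r-a|\leq1\}$. Then $P(A)>0$ because $\kappa<1$. Since $|1-e^{t/2}|\leq|t|$ for $|t|\leq1$, we have $\|\sqrt r-e^{a/2}\one_A\|^2\leq\kappa$. The squared distance from $\sqrt r$ to the line through $\sqrt u$ is $1-\langle\sqrt r,\sqrt u\rangle^2$. This gives the first claim, and hence $\|\sqrt r-\sqrt u\|^2\leq2\kappa$.

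Taking $a=0$ and using $\min\{1,|\xi|\}\leq3|1-e^{-\xi/2}|$ shows $\kappa\leq9h$. Also $\|\sqrt u-1\|^2=2-2\sqrt{1-v}$ lies between $v$ and $2v$. The triangle inequality now gives $v\leq4\kappa+2h\leq38h$ and $h\leq4\kappa+4v$. $\Box$

The second lemma concerns densities that are close to one in total. Their product is large only through rare jumps, and the number of jumps is nearly Poisson. The last step of the proof is the antichain idea of Erd\H{o}s \cite{erdos}; see \cite{fox} for related $1/e$ bounds.

\begin{lem}
\label{lem:jump}
({\bf Rare jump property}) For all $K,w,\epsilon>0$ there are $\eta,t_0>0$ with the following property. If $\xi_n$ are independent and come from densities $r_n$ with $\sum_nh(r_n)\leq K$ and $\max_nh(r_n)\leq\eta$, then for all $t\geq t_0$,
\begin{equation*}
\Pr\Big[t\leq\sum_n\xi_n\leq t+w\Big]\leq1/e+\epsilon.
\end{equation*}
\end{lem}
{\it Proof:} Write $h_n=h(r_n)$. As $r\leq4(\sqrt r-1)^2$ for $r>e^2$, we have $\Pr[\xi_n>2]\leq4h_n$. For $\ell\geq2$ let $\xi_n^\ell=\xi_n\one\{\xi_n\leq\ell\}$. With $\E_P$ denoting expectation under the reference law,
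\begin{align*}
\E e^{-\xi_n^\ell/2}&\leq\E_P\sqrt{r_n}+\Pr[\xi_n>\ell]\leq1+4h_n,\\
\E e^{\xi_n^\ell}&=1+\E_P[(r_n-1)^2+(r_n-1);\,r_n\leq e^\ell]\\
&\leq1+4e^\ell h_n,
\end{align*}
where we used $\E_P[r_n-1;r_n\leq e^\ell]\leq0$. By Markov's inequality there is $b(\ell)>0$, depending only on $\ell,K,\epsilon$, such that $|\sum_n\xi_n^\ell|\leq b(\ell)$ with probability at least $1-\epsilon/3$.

Put $\ell_0=2$ and $\ell_{j+1}=\ell_j+w+2b(\ell_j)$. Some $j\leq12K/\epsilon$ satisfies $\sum_n\Pr[\ell_j<\xi_n\leq\ell_{j+1}]\leq\epsilon/3$. Let $S$ be the sum of those $\xi_n$ that exceed $\ell_{j+1}$. Apart from probability $2\epsilon/3$, the event in the lemma implies
\begin{equation*}
S\in\mathcal J=[t-b(\ell_j),\,t+w+b(\ell_j)].
\end{equation*}
This interval is shorter than $\ell_{j+1}$, and it excludes zero if $t_0$ is large enough.

Replace each indicator of $\{\xi_n>\ell_{j+1}\}$ by a Poisson number of jumps with the same mean \cite{lecam}. This changes the law of $S$ by at most $\sum_n(4h_n)^2\leq16K\eta$ in total variation, which is at most $\epsilon/3$ for small $\eta$. The new sum consists of a Poisson number of i.i.d.\ jumps, each longer than $\mathcal J$. The partial sums of such jumps visit $\mathcal J$ at most once, and not at time zero. Hence the new sum lies in $\mathcal J$ with probability at most $\sup_{k\geq1,\lambda\geq0}e^{-\lambda}\lambda^k/k!=1/e$. $\Box$

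The third lemma is an approximate form of Harris' inequality \cite{harris} for product sets. It assumes no order on the alphabets.

\begin{lem}
\label{lem:assoc}
({\bf Association property}) Let $X_1,\ldots,X_m$ be independent. Consider finitely many events $\mathcal E_y=\{X_j\in A_{y,j}\mbox{ for all }j\}$, with $v_{y,j}=\Pr[X_j\notin A_{y,j}]\leq\eta$ and $0<\eta\leq1/2$. Put $\pi_y=\Pr[\mathcal E_y]$ and $T=\sum_y\pi_y$. Then the probability that no $\mathcal E_y$ occurs is at least
\begin{equation*}
\prod_y(1-\pi_y)-\eta^{1/4}-2T\sqrt\eta\,\big(2+\ln(1/\eta)\big).
\end{equation*}
\end{lem}
{\it Proof:} Put $\theta=1-\eta^{1/4}$ and $\pi_{y,j}=\prod_{i>j}(1-v_{y,i})$. Let $\mathcal S_j$ be the set of $y$ with $X_i\in A_{y,i}$ for all $i\leq j$, and let
\begin{equation*}
F_j=\prod_{y\in\mathcal S_j}(1-\theta\pi_{y,j}).
\end{equation*}
Then $F_0\geq\prod_y(1-\pi_y)$ and $F_m\leq\one\{\mathcal S_m=\emptyset\}+\eta^{1/4}$. It remains to bound $F_0-\E F_m$.

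Fix $j$ and condition on $X_1,\ldots,X_{j-1}$. Let $y$ range over $\mathcal S_{j-1}$, and put $b_y=\theta\pi_{y,j}/(1-\theta\pi_{y,j})$. Then
\begin{equation}
\label{eqn:ratio}
\frac{F_j}{F_{j-1}}=\frac{\prod_{y:X_j\notin A_{y,j}}(1+b_y)}{\prod_y(1+v_{y,j}b_y)}.
\end{equation}
Call $y$ light if $\pi_{y,j}\leq\eta$, and heavy otherwise. Set
\begin{equation*}
\alpha_j=\!\sum_{\rm light}\!v_{y,j}b_y,\quad\beta_j=\!\sum_{\rm heavy}\!v_{y,j}b_y,\quad\rho_j=\!\sum_{\rm light}\!v_{y,j}b_y^2.
\end{equation*}
The numerator of (\ref{eqn:ratio}) is a light product times a heavy product. Both are at least one, so the numerator is at least their sum minus one. The light product has mean at least $e^{\alpha_j-\rho_j}$, by Jensen's inequality and $\ln(1+b)\geq b-b^2$. The heavy product has mean at least $1+\beta_j$. The denominator is at most $e^{\alpha_j+\beta_j}$. So the conditional mean of (\ref{eqn:ratio}) is at least
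\begin{equation*}
e^{-\beta_j}\big(e^{-\rho_j}+\beta_je^{-\alpha_j}\big)\geq1-\rho_j-(\alpha_j+\beta_j)\beta_j.
\end{equation*}
Let $U=\sum_y\theta\pi_{y,j-1}$. Then $F_{j-1}\leq e^{-U}$, and $\alpha_j+\beta_j\leq2\eta U/(1-\theta)$ because $\pi_{y,j}\leq2\pi_{y,j-1}$. Since $2Ue^{-U}\leq1$, removing the conditioning gives
\begin{equation}
\label{eqn:drift}
\E F_{j-1}-\E F_j\leq\E\rho_j+\frac{\eta}{1-\theta}\E\beta_j.
\end{equation}

Now fix $y$. We have $b_y\leq\pi_{y,j}/(1-\theta)$ and $\Pr[y\in\mathcal S_{j-1}]\,\pi_{y,j}\leq2\pi_y$. The sequence $\pi_{y,j}$ is nondecreasing in $j$, with increments $v_{y,j}\pi_{y,j}$. Hence
\begin{equation*}
\sum_{j:\,\pi_{y,j}\leq\eta}\!\!v_{y,j}\pi_{y,j}\leq\eta,\qquad\sum_{j:\,\pi_{y,j}>\eta}\!\!v_{y,j}\leq1+\ln\frac1\eta,
\end{equation*}
where the second bound uses $\sum_{i>j}v_{y,i}\leq\ln(1/\pi_{y,j})$ at the first heavy index. Summing (\ref{eqn:drift}) over $j$ yields $F_0-\E F_m\leq2T\eta(2+\ln(1/\eta))/(1-\theta)^2$, as required. $\Box$

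The last lemma bounds the gain from selecting the best of several independent candidates.

\begin{lem}
\label{lem:select}
({\bf Selection property}) Let $B_1,\ldots,B_k$ be independent Bernoulli variables with means $\pi_i$, at least one of which equals one. For any $z_1,\ldots,z_k>0$,
\begin{equation*}
\E\ln\max_i z_iB_i\leq\sum_ie^{\pi_i}\pi_iz_i-2.
\end{equation*}
\end{lem}
{\it Proof:} Order the indices so that $z_1\geq z_2\geq\cdots$, and delete those after the first one with $\pi_i=1$. This keeps the left side and does not increase the right side. Put $G_i=\prod_{j<i}(1-\pi_j)>0$ and $q_i=\pi_iG_i$. Then $\sum_iq_i=1$, and the left side is $\sum_iq_i\ln z_i$. By $\ln x\leq x-1$,
\begin{equation}
\label{eqn:tangent}
\ln z_i\leq e^{\pi_i}z_i/G_i-1-\pi_i+\ln G_i.
\end{equation}
Moreover, since $\sum_{i>j}q_i=G_j(1-\pi_j)$,
\begin{equation*}
\sum_iq_i\ln G_i\leq-\sum_j\pi_j\sum_{i>j}q_i=-\sum_jq_j(1-\pi_j).
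\end{equation*}
Multiply (\ref{eqn:tangent}) by $q_i$ and sum over $i$. $\Box$

\section{Single-User Decoding Revisited}
\label{sec:main}

Consider again an arbitrary MAC with independent inputs. For an output value $y$, let
\begin{equation*}
\Delta(y)=\max_n\|P_{X_n|y}-P_n\|_{\rm TV}
\end{equation*}
be the largest change that observing $y$ makes to the law of one input. Our main result is the following.

\begin{prop}
\label{prop:main}
For every $\epsilon_0>0$ there is $\eta>0$ such that, for any number of users, any MAC and any independent inputs, the condition
\begin{equation}
\label{eqn:hyp}
\Pr[\,p_Y>\eta\ \mbox{ or }\ \Delta(Y)>\eta\,]\leq\eta
\end{equation}
implies
\begin{equation*}
\sum_{n=1}^NI(X_n;Y)\leq H(Y)-1+\epsilon_0.
\end{equation*}
\end{prop}

The idea is to reveal all inputs except those of a small random set of users. A bounded loss forces each output value to ask only that these hidden inputs lie in a product set. If that event is rare, different output values compete for the same inputs, and Lemmas \ref{lem:assoc} and \ref{lem:select} charge one nat. If it is not rare, the output value relies on rare jumps, and Lemma \ref{lem:jump} charges one nat.

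\noindent{\it Proof:} We may assume $\Gamma\leq1$. Fix $0<\epsilon<1/15$. The constants $B,K,\delta,V$ below depend only on $\epsilon$. The constant $\eta\leq\min\{\epsilon,1/152\}$ is chosen last, also depending only on $\epsilon$.

\emph{Step 1: likelihoods.} Let $r_{y,n}$ be the density of $P_{X_n|y}$ relative to $P_n$. Put
\begin{equation*}
R_y=\prod_nP_{X_n|y},\qquad\Lambda_y=p_y\prod_nr_{y,n}(X_n).
\end{equation*}
Then $\E\ln\Lambda_Y=-\Gamma$ and $\E\Lambda_Y\leq\sum_y\E\Lambda_y=1$. So the nonnegative variable $\Lambda_Y-1-\ln\Lambda_Y$ has mean at most one. It is at least $|\ln\Lambda_Y|-1$, and thus $B=1+1/\epsilon$ satisfies
\begin{equation}
\label{eqn:tight}
\Pr[|\ln\Lambda_Y|>B]\leq\epsilon.
\end{equation}
For every event $\mathcal A$ determined by the inputs,
\begin{equation}
\label{eqn:change}
\Pr[Y=y,\ |\ln\Lambda_y|\leq B,\ \mathcal A]\leq e^B\E[\Lambda_y\one_{\mathcal A}]=e^Bp_yR_y(\mathcal A).
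\end{equation}

Call $y$ \emph{regular} if $p_y\leq\eta$, $\Delta(y)\leq\eta$, and $\Pr[|\ln\Lambda_y|\leq B\,|\,Y=y]\geq1/2$. By (\ref{eqn:hyp}) and (\ref{eqn:tight}), $Y$ is regular with probability at least $1-3\epsilon$.

Let $y$ be regular. By (\ref{eqn:change}), $R_y(|\ln\Lambda_y|\leq B)\geq e^{-B}/2$. Under $R_y$, $\ln\Lambda_y$ is a constant plus a sum of independent terms. Covering $[-B,B]$ by unit intervals and applying (\ref{eqn:esseen}), we find $K$ with
\begin{equation}
\label{eqn:kappa}
\sum_n\kappa(r_{y,n})\leq K.
\end{equation}
Let $A_{y,n}$, $u_{y,n}$ and $v_{y,n}$ be given by Lemma \ref{lem:flat} for $r_{y,n}$. Since $(\sqrt r-1)^2\leq|r-1|$,
\begin{equation}
\label{eqn:small}
h(r_{y,n})\leq2\eta,\qquad v_{y,n}\leq76\eta\leq1/2.
\end{equation}

\emph{Step 2: hiding a few users.} Choose $0<\delta<1$ with $18K\delta e^B\leq\epsilon^3$. Let $\mathcal W$ contain each user with probability $\delta$, independently of everything else. For regular $y$ define
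\begin{align*}
\mathcal E_y&=\{X_n\in A_{y,n}\mbox{ for all }n\in\mathcal W\},\\
\pi_y&=\prod_{n\in\mathcal W}(1-v_{y,n}),\qquad z_y=\frac{p_y}{\pi_y}\prod_{n\notin\mathcal W}r_{y,n}(X_n).
\end{align*}
Let $\mathcal C$ be the set of regular $y$ with $|\ln z_y|\leq B+1$, and let
\begin{equation*}
Z=\max\big(\{\epsilon\}\cup\{z_y\one_{\mathcal E_y}:y\in\mathcal C\}\big).
\end{equation*}
Where $\Lambda_y>0$, put
\begin{equation*}
\sigma_y=\frac{z_y\one_{\mathcal E_y}}{\Lambda_y}=\prod_{n\in\mathcal W}\frac{u_{y,n}(X_n)}{r_{y,n}(X_n)}.
\end{equation*}
For fixed $\mathcal W$, Lemma \ref{lem:flat} bounds the $R_y$-mean of $(1-\sqrt{\sigma_y})^2$ by
\begin{equation*}
2-2\prod_{n\in\mathcal W}\langle\sqrt{r_{y,n}},\sqrt{u_{y,n}}\rangle\leq2\sum_{n\in\mathcal W}\kappa(r_{y,n}).
\end{equation*}
By (\ref{eqn:kappa}), the average of this over $\mathcal W$ is at most $2K\delta$. As $|\ln\sigma_y|>\epsilon$ implies $|1-\sqrt{\sigma_y}|\geq\epsilon/3$, that event has average $R_y$-probability at most $18K\delta/\epsilon^2\leq\epsilon e^{-B}$.

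Let $\mathcal G$ be the event that $Y$ is regular, $|\ln\Lambda_Y|\leq B$, and $|\ln\sigma_Y|\leq\epsilon$. Summing (\ref{eqn:change}) over regular $y$ and using Step 1, we get $\Pr[\mathcal G^c]\leq5\epsilon<1/e$. On $\mathcal G$ we have $Y\in\mathcal C$ and $\Lambda_Y\leq e^\epsilon Z$. On the complement, Jensen's inequality with $\E\Lambda_Y\leq1$ gives $\E[\ln\Lambda_Y;\mathcal G^c]\leq5\epsilon\ln(1/\epsilon)$, and $Z\geq\epsilon$ gives $\E[\ln Z;\mathcal G^c]\geq-5\epsilon\ln(1/\epsilon)$. Therefore
\begin{equation}
\label{eqn:step2}
-\Gamma\leq\E\ln Z+\epsilon+10\epsilon\ln(1/\epsilon).
\end{equation}

\emph{Step 3: decoupling.} Condition on $\mathcal W$ and on $(X_n)_{n\notin\mathcal W}$. This fixes $\mathcal C$, all $z_y$ and all $\pi_y$, and $\mathcal E_y$ has conditional probability $\pi_y$. Define $Z'$ as $Z$, but with the indicators $\one_{\mathcal E_y}$ replaced by conditionally independent Bernoulli variables with means $\pi_y$.

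For $z\geq\epsilon$, apply Lemma \ref{lem:assoc}, with $76\eta$ in place of $\eta$, to the events $\mathcal E_y$ with $y\in\mathcal C$ and $z_y>z$. Their probabilities add up to $T\leq\epsilon^{-1}\sum_y\pi_yz_y$. The unconditional mean of this bound is at most $1/\epsilon$, because $\E[\pi_yz_y]=p_y$. Hence $\Pr[Z>z]-\Pr[Z'>z]$ is bounded above by a function of $\epsilon$ and $\eta$ alone, which tends to zero with $\eta$. Both $Z$ and $Z'$ lie in $[\epsilon,e^{B+1}]$. Integrating against $dz/z$ over this interval, we obtain for small $\eta$
\begin{equation}
\label{eqn:step3}
\E\ln Z\leq\E\ln Z'+\epsilon.
\end{equation}

\emph{Step 4: two kinds of output values.} Apply Lemma \ref{lem:select} under the same conditioning, counting the value $\epsilon$ as a candidate of probability one. Since $\E[\pi_yz_y\one\{y\in\mathcal C\}|\mathcal W]=p_yR_y(y\in\mathcal C|\mathcal W)$, we get
\begin{equation}
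\label{eqn:step4}
\E\ln Z'\leq e\epsilon-2+\sum_{y\ \rm regular}p_ya_y,
\end{equation}
where $a_y=\E[e^{\pi_y}R_y(y\in\mathcal C|\mathcal W)]$. We claim that $a_y\leq1+3\epsilon$. Put $V=\delta^{-1}\ln(1/\epsilon)$.

Suppose first that $\sum_nv_{y,n}\geq V$. Then $\E\pi_y=\prod_n(1-\delta v_{y,n})\leq\epsilon$. As $e^x\leq1+2x$ on $[0,1]$, we have $a_y\leq1+2\epsilon$.

Suppose next that $\sum_nv_{y,n}<V$. Lemma \ref{lem:flat} and (\ref{eqn:kappa}) give $\sum_nh(r_{y,n})\leq4K+4V$, and (\ref{eqn:small}) gives $\pi_y\geq e^{-2V}$. For fixed $\mathcal W$, the event $y\in\mathcal C$ says that $\sum_{n\notin\mathcal W}\ln r_{y,n}(X_n)$ lies in an interval of length $2B+2$ with left end
\begin{equation*}
\ln(\pi_y/p_y)-B-1\geq\ln(1/\eta)-2V-B-1.
\end{equation*}
By (\ref{eqn:small}) and Lemma \ref{lem:jump}, its $R_y$-probability is at most $1/e+\epsilon$ for small $\eta$. So $a_y\leq e(1/e+\epsilon)\leq1+3\epsilon$, and the claim holds.

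Combining (\ref{eqn:step2})--(\ref{eqn:step4}) gives $\Gamma\geq1-8\epsilon-10\epsilon\ln(1/\epsilon)$. This is at least $1-\epsilon_0$ when $\epsilon$ is small enough. $\Box$

We can now determine the best sum rate.

\begin{prop}
\label{prop:rate}
Let $Q\to\infty$.\\
(1) If $N/\ln Q\to\infty$, then $C_s(N,Q)=\ln Q-1+o(1)$.\\
(2) If $N/(Q\ln Q)\to\infty$, then $C(N,Q)=\ln Q-1+o(1)$.\\
In both cases the MAX MAC is optimal to within $o(1)$.
\end{prop}
{\it Proof:} Prop.~\ref{prop:max} gives the lower bounds. For the upper bounds it suffices to verify (\ref{eqn:hyp}), for every fixed $\eta$ and large $Q$. We may assume $H(Y)\geq\ln Q-1$. Fewer than $\sqrt Q$ values have $p_y>Q^{-1/2}$. If their total probability is $s$, then $H(Y)\leq\ln2+(1-s/2)\ln Q$, so $s=O(1/\ln Q)$. It remains to show $\E\Delta(Y)^2\to0$.

In case (1), all pairs $(X_n,Y)$ have the same law. Pinsker's inequality gives $\E\Delta(Y)^2\leq I(X_1;Y)\leq(\ln Q)/N\to0$.

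In case (2), let $I=\min_nI(X_n;Y)\leq(\ln Q)/N$. Pass each input through its own independent erasure channel, chosen so that its mutual information with $Y$ becomes exactly $I$. The erased inputs are the independent inputs of another MAC with the same output. For this MAC, Pinsker's inequality gives $p_y\Delta(y)^2\leq I$ for each $y$. Hence $\E\Delta(Y)^2\leq QI\to0$. $\Box$

The two cases of Step 4 correspond to two different good channels. The MAX MAC relies on rare jumps. For the other kind, take parallel OR MACs with independent inputs, each idle with probability $q$, and let $Y$ be the number of busy ones before the first idle one (all of them if none is idle). Given $Y=y$, the inputs have density $(1-q)^{-y}$ on their support, relative to a product law. By (\ref{eqn:tc}), $\Gamma\leq\frac{1-q}{q}\ln\frac1{1-q}<1$.

Both parts of (\ref{eqn:hyp}) are needed. The OR MAC with many users has vanishing $\Delta$ and loses only about $0.21$ nats. In the other direction, let $N=Q-1$, let $X_n\sim\mbox{Bernoulli}(1/(Q-n+1))$, and let $Y$ be the first $n$ with $X_n=1$, or $Q$ if there is none. Then $Y$ is uniform and the inputs are independent given $Y$, so $\Gamma=0$. Here $I(X_n;Y)\leq(1+\ln Q)/Q$ for every $n$, but the output names a user.

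For symmetric channels, the condition $\ln Q=o(N)$ cannot be relaxed to $\ln Q=O(N\ln N)$. The example uses the idea of storing the solution of a linear system, as in \cite{dietz} and \cite{porat}. Take a prime $q\in[N^4,2N^4]$ and let each input be a uniform point of $\mathbb F_q^2$. Let $Y$ be the polynomial of degree less than $N$ through these points if their abscissae are distinct, and zero otherwise. Thus $Q=q^N$. The point $X_1$ lies on $Y$ with probability at least $1-N^{-2}$, whereas an independent point does so with probability $1/q$. By data processing, $I(X_1;Y)\geq\ln q-O(N^{-2}\ln N)$. Hence $C_s(N,Q)=\ln Q-o(1)$ along this sequence.

\section{MAX Many-Access Channels}
\label{sec:many}

We now adopt the population model of \cite{zhang}. Each of $N$ users is active independently with probability $N_a/N$, where $N_a=\Theta(N^\beta)$ and $0<\beta<1$. An active user sends one of $M=\Theta(N^\gamma)$ equally likely messages, with $\gamma\geq0$. Activity recognition is the case $M=1$.

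Fix $Q$. For each $N$, the designer chooses an input law and, for each number $a$ of active users, a symmetric memoryless channel from $a$ inputs to $Q$ output symbols. All symbols of all codebooks are drawn independently from the input law. Each user is decoded by the same rule, which sees only that user's codebook and the received array, and returns a message or ``inactive''. We use a per-user error criterion in the spirit of \cite{polyanskiy}. It is weaker than the joint error criterion of \cite{zhang}.

\begin{defn}
A cost $\Omega$ is feasible if, with codeword length $L=\lceil\Omega N_a\log_2N\rceil$, some such design makes the expected number of wrongly decoded users, active or not, $o(N_a)$ as $N\to\infty$. Let $\Omega(Q)$ be the infimum of the feasible costs.
\end{defn}

\begin{prop}
\label{prop:many}
In this model, as $Q\to\infty$,
\begin{equation*}
\Omega(Q)=\frac{1-\beta+\gamma}{\log_2Q-\log_2e+o(1)}.
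\end{equation*}
For every $Q\geq3$, each cost above $(1-\beta+\gamma)/\log_2(Q/e)$ is feasible on the MAX MAC.
\end{prop}
{\it Proof:} For the converse, let $\Omega$ be feasible. The number of active users is within $N_a^{2/3}$ of $N_a$ with probability tending to one. So there is an $a$ in this range, given which the expected number of errors is $o(N_a)$. Condition on it. An active user is then decoded correctly with probability $1-o(1)$, and an inactive user is declared active with probability $o(N_a/N)$.

Let $U$ consist of the codebook and the message of an active user. Consider the event that the rule returns this message. It has probability $1-o(1)$ under the joint law of $(U,\underline Y)$. Under the product of the marginals, the codebook behaves as that of an inactive user and the message is independent of the decision. The probability is then at most $N_a/(NM)$ for large $N$. By data processing,
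\begin{equation*}
(1-o(1))\ln\frac{NM}{N_a}\leq I(U;\underline Y)\leq\frac La\,C_s(a,Q).
\end{equation*}
Hence $\Omega\geq(1-\beta+\gamma)(\ln2)/\limsup_{a\to\infty}C_s(a,Q)$. By Prop.~\ref{prop:rate}(1), this upper limit is $\ln Q-1+o(1)$ as $Q\to\infty$.

For achievability we use the standard threshold test on the information density; see, e.g., \cite{scarlett}. Put $k=\lceil N_a\rceil$, and take the MAX MAC with inputs (\ref{eqn:inputs}) for $k$ users. Let $\imath(x,y)$ be the information density of $(X_1;Y)$ when $k$ users are active. Choose $\tau$ with
\begin{equation*}
1-\beta+\gamma<\tau<\Omega\log_2(Q/e).
\end{equation*}
The score of a codeword is $\sum_t\imath(x_t,Y_t)$. The rule returns a message whose score is at least $\tau\ln N$, or ``inactive'' if there is none.

A codeword that was not sent is independent of $\underline Y$, and the exponential of its score has mean one. So the expected number of such codewords that pass the test is at most $NMN^{-\tau}=o(N_a)$.

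For a codeword that was sent, condition on the number $j$ of other active users. With probability tending to one, $j=(1+o(1))k$. Given an input symbol $x$, the output has distribution function $((y+1)/Q)^{j/k}$ on $y\geq x$, and the score uses this law with $j=k-1$. As $Q$ is fixed, it follows that $\imath(0,y)=O(1/k)$, and that $\imath(x,y)=O(1)$ for $y\geq x\geq1$. Also $\Pr[X_1\geq1]=O(1/k)$, and replacing $k-1$ by $j$ changes the conditional output law by $o(1)$. Each term of the score therefore has variance $O(1/k)$ and, by Prop.~\ref{prop:max}, mean at least $(\ln Q-1-o(1))/k$. The terms are independent, so the score has mean at least $(\Omega\log_2(Q/e)-o(1))\ln N$ and variance $O(\ln N)$. By Chebyshev's inequality it passes the test with probability tending to one. $\Box$

Thus, in this model, a $b$-bit output symbol delivers $b-\log_2e+o(1)$ useful bits on the best channel as $b\to\infty$. Our converse is asymptotic in $Q$, and it gives no useful rate for the $o(1)$ term. It does not decide whether the MAX MAC is exactly optimal for each fixed $Q\geq3$ as $N\to\infty$, nor does it cover symmetric channels with $\ln Q$ proportional to $N$.

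\end{document}
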